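\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\title{Minimum jointly structural input and output selection for strongly connected networks:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of making a strongly connected linear network structurally controllable and observable while equipping the fewest state variables with a dedicated actuator, a dedicated sensor, or both. The main theorem of Ramos, Aguiar and Pequito (arXiv:2111.13449) states that a certain weighted matching algorithm solves this problem. As printed, that theorem is false, and we give a counterexample with seven nodes. We prove that one unweighted bipartite matching does solve the problem for every strongly connected network, in time $\mathcal O(n^{2.5})$ for $n$ state variables. Optimality follows from a single count, and the controllability criterion behind it is derived directly from the eigenvector test. We also show that the original theorem becomes true once one family of edges is added to its auxiliary graph.
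\end{abstract}

\section{Introduction}

In a multi-agent system, the hardware that lets an agent receive commands is often the hardware that lets it report measurements. The cost of a design is then the number of agents that are actuated or measured, where an agent that is both counts once.

When only the sparsity pattern of the dynamics is fixed, the natural requirements are structural controllability and observability~\cite{lin}. For either requirement alone, a smallest placement can be found by bipartite matching~\cite{pequito,olshevsky}. Ramos, Aguiar and Pequito~\cite{rap} posed the joint problem for strongly connected networks. Their main result, Theorem~3 of~\cite{rap}, asserts that it is solved by a maximum weight maximum matching in an auxiliary graph with weights $1$, $2$ and $3$, which takes time $\mathcal O(n^3)$.

That assertion cannot be proved as printed. In Section~\ref{sec:counter}, we give networks with $2k+1$ nodes, for every $k\ge3$, on which the algorithm equips $k$ nodes although two suffice. What we prove is therefore a corrected theorem, with the same problem, the same hypothesis and the same conclusion of exact optimality, but with a different auxiliary graph (Theorem~\ref{th:main}). Its proof uses no weights and no exchange of edges between matchings. It also does not rely on the structural controllability lemmas quoted in~\cite{rap}. Separately, we repair the weighted algorithm itself (Theorem~\ref{th:repair}).\footnote{All comments on~\cite{rap} refer to its arXiv text. We recall a later journal article by the same authors on this problem, but have not been able to consult it.}

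Closely related questions arise for networks with two layers, which here would be the network and its reverse. Common driver nodes for two layers are studied in~\cite{menichetti}, and the union of two driver sets of prescribed sizes is minimized in~\cite{duplex} by means of cross-layer augmenting paths. Our ingredients are classical. Coupling two matching problems through their common elements goes back to Ford and Fulkerson~\cite{ff}, and our block matrix is the sparsity pattern of a matrix used for linear matroid intersection~\cite{murota,harvey}. Lemma~\ref{lem} is a special case of the structural controllability theorem~\cite{lin}, which has earlier simplified proofs~\cite{mayeda,linnemann}. Algebraic independence, which we use to prove it, is a standard tool in this area~\cite{murota}.

The paper thus answers the following question.
\begin{description}
\item[RQ] Can an optimal joint placement in a strongly connected network be read off from one ordinary maximum matching?
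\end{description}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:examples} contains a worked example and the counterexample, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}

We write $[n]=\{1,\ldots,n\}$. A \emph{structural matrix} $\bar M$ has entries in $\{0,\star\}$, and a \emph{realization} of it replaces each $\star$ (a \emph{free entry}) by a real number. The matrix $z\bar M$ has the number $z$ in place of every $\star$. For $\cI\subseteq[n]$, the diagonal matrix $\mathbb I_n^{\cI}$ has ones at the indices in $\cI$ and zeros elsewhere, and $\bar{\mathbb I}_n^{\cI}$ is its pattern. We omit the superscript when $\cI=[n]$.

The digraph $\mathcal G(\bar A)$ of $\bar A\in\{0,\star\}^{n\times n}$ has nodes $x_1,\ldots,x_n$ and an edge $(x_j,x_i)$ whenever $\bar A_{ij}=\star$. We denote the number of its edges by $m$.

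A \emph{matching} of $\bar M$ is a set of positions (row, column) of free entries, no two in the same row or column. It \emph{covers} the rows and columns in which these entries lie. Equivalently, it is a matching in the bipartite graph whose nodes are the rows and columns and whose edges are the free entries. A matching is \emph{maximum} if it has the largest possible size, denoted by $\nu(\bar M)$, and \emph{perfect} if it covers every row and column. A \emph{maximum weight maximum matching} (MWMM) of a nonnegative matrix is a maximum matching of its pattern whose entries have the largest sum among all maximum matchings.

\section{Problem statement}\label{sec:problem}

Consider the linear time-invariant system
\[
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(k)\in\mathbb R^n.
\]
The pair $(\bar A,\bar B)$ is \emph{structurally controllable} if it has a controllable realization. The pair $(\bar A,\bar C)$ is \emph{structurally observable} if $(\bar A^\top,\bar C^\top)$ is structurally controllable. For $\cI,\cJ\subseteq[n]$, call $(\cI,\cJ)$ \emph{feasible} if $(\bar A,\bar{\mathbb I}_n^{\cI})$ is structurally controllable and $(\bar A,\bar{\mathbb I}_n^{\cJ})$ is structurally observable. The problem of~\cite{rap} reads as follows.

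\medskip
\noindent$\mathcal P_1$\quad Given $\bar A$ with $\mathcal G(\bar A)$ strongly connected, find a feasible pair $(\cI^\ast,\cJ^\ast)$ that minimizes $|\cI^\ast\cup\cJ^\ast|$.
\medskip

The only fact from control theory that we use is the Popov--Belevitch--Hautus eigenvector test~\cite{hautus}: $(A,B)$ is controllable if and only if there are no $\lambda\in\mathbb C$ and nonzero $w\in\mathbb C^n$ with
\begin{equation}\label{eq:pbh}
w^\top A=\lambda w^\top\qquad\text{and}\qquad w^\top B=0.
\end{equation}

\section{Minimum jointly structural input and output selection by one matching}\label{sec:main}

We first express feasibility in terms of matchings of $\bar A$.

\begin{lemma}\label{lem}
Let $\mathcal G(\bar A)$ be strongly connected. Then $(\bar A,\bar{\mathbb I}_n^{\cI})$ is structurally controllable if and only if $\cI\ne\emptyset$ and some matching of $\bar A$ covers all rows outside $\cI$. The same holds for structural observability, with columns in place of rows.\hfill$\circ$
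\end{lemma}

\begin{proof}
By transposition, it suffices to treat controllability. If a realization $(A,B)$ is controllable, then $B\neq0$, so $\cI\ne\emptyset$. By the test with $\lambda=0$, the rows of $A$ outside $\cI$ are linearly independent. A nonzero term in a nonzero maximal minor of these rows gives the matching.

Conversely, take $B=\mathbb I_n^{\cI}$ and let the $m$ free entries of $A$ be real numbers that are algebraically independent over $\mathbb Q$. Suppose that $\lambda$ and $w\neq0$ satisfy~\eqref{eq:pbh}, and scale $w$ so that one entry is $1$. Its support $\cZ$ is nonempty and disjoint from $\cI$. Let $\cK$ be the set of columns that have a free entry in some row of $\cZ$. For each $j\in\cK$, the equation
\begin{equation}\label{eq:column}
\sum_{i\in\cZ}w_iA_{ij}=\lambda w_j
\end{equation}
expresses one free entry of column $j$ rationally in terms of $\lambda$, $w$ and the other entries of that column. Hence the field $\mathbb Q(A,w,\lambda)$ is generated by $m-|\cK|$ entries of $A$, by $|\cZ|-1$ entries of $w$, and by $\lambda$. Its transcendence degree is at least $m$, so $|\cK|\le|\cZ|$, with strict inequality if $\lambda=0$.

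The matching gives $|\cK|\ge|\cZ|$, so $\lambda\ne0$. Equation~\eqref{eq:column}, which holds for every $j$, now shows that $\cZ\subseteq\cK$. Therefore $\cK=\cZ$. This says that no edge enters the nonempty proper subset $\{x_i:i\in\cZ\}$ from outside, contradicting strong connectivity.
\end{proof}

The lemma asks for one matching that covers rows and one that covers columns. These need not be the same matching, so Algorithm~\ref{alg} gives each its own copy of $\bar A$.

\begin{algorithm}[H]
\caption{Solution to $\mathcal P_1$ by an unweighted matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: $\bar A\in\{0,\star\}^{n\times n}$ with $\mathcal G(\bar A)$ strongly connected
\STATE \textbf{compute} any maximum matching $\cM$ of
\[
\bar H=\begin{bmatrix}\bar A&\bar{\mathbb I}_n\\ 0&\bar A\end{bmatrix}
\]
\STATE \textbf{set} $\cS=\{i\in[n]:\text{hook $i$ contains at most one entry of }\cM\}$, where \emph{hook $i$} is the union of row $i$ and column $n+i$ of $\bar H$
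\STATE \textbf{return} $\cI^\ast=\cJ^\ast=\cS$ if $\cS\neq\emptyset$, and $\cI^\ast=\cJ^\ast=\{1\}$ otherwise
\end{algorithmic}
\end{algorithm}

Informally, a state variable that needs no equipment contributes two entries to the matching, one in each copy of $\bar A$. An equipped one contributes a single entry, for which the \emph{corner} $(i,n+i)$ of its hook can always be used.

\begin{theorem}\label{th:main}
If $\mathcal G(\bar A)$ is strongly connected, then Algorithm~\ref{alg} solves $\mathcal P_1$. The optimal cost is $\max\{1,\,2n-\nu(\bar H)\}$.\hfill$\circ$
\end{theorem}

\begin{proof}
Call a subset of $[n]$ \emph{admissible} if some matching of $\bar A$ covers the rows outside it and some matching of $\bar A$ covers the columns outside it. Supersets of admissible sets are admissible. By Lemma~\ref{lem}, the union of a feasible pair is nonempty and admissible, and every nonempty admissible set, paired with itself, is feasible. So it suffices to show that $\cS$ is a smallest admissible set and has size $2n-|\cM|$.

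Every free entry of $\bar H$ lies in exactly one hook, and a hook contains at most two entries of $\cM$. Thus $|\cM|\le2n-|\cS|$. If hook $i$ contains two entries, neither is its corner, so one lies in row $i$ of the upper copy of $\bar A$ and the other in column $i$ of the lower copy. Hence $\cS$ is admissible.

Now let $\cS'$ be any admissible set. Take a matching in the upper copy that covers exactly the rows outside $\cS'$, a matching in the lower copy that covers exactly the columns outside $\cS'$, and the corners $(i,n+i)$ with $i\in\cS'$. Together they form a matching of $\bar H$ of size $2(n-|\cS'|)+|\cS'|$. Therefore
\[
2n-|\cS'|\;\le\;|\cM|\;\le\;2n-|\cS|.
\]
This gives $|\cS|\le|\cS'|$, and the choice $\cS'=\cS$ gives $|\cS|=2n-|\cM|$.
\end{proof}

\begin{proposition}
Given the edge list of $\mathcal G(\bar A)$, Algorithm~\ref{alg} runs in time $\mathcal O((m+n)\sqrt n)$, which is $\mathcal O(n^{2.5})$.\hfill$\circ$
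\end{proposition}

\begin{proof}
The Hopcroft--Karp algorithm~\cite{hk} finds a maximum matching of a bipartite graph with $v$ nodes and $e$ edges in time $\mathcal O((e+v)\sqrt v)$. Here $v=4n$ and $e=2m+n$. The remaining work is linear.
\end{proof}

This completes the solution of $\mathcal P_1$. We now return to the algorithm of~\cite{rap}. It computes an MWMM $\cM$ of the first of the two matrices
\[
D=\begin{bmatrix}3\bar A&\mathbb I_n\\ \mathbb I_n&2\mathbb I_n\end{bmatrix},
\qquad
D'=\begin{bmatrix}3\bar A&\mathbb I_n\\ \mathbb I_n&\mathbb I_n+\mathbf 1\mathbf 1^\top\end{bmatrix},
\]
where $\mathbf 1$ is the all-ones vector. In our (row, column) notation, it returns
\begin{equation}\label{eq:read}
\cI=\{i\in[n]:(i,n+i)\in\cM\},\qquad \cJ=\{j\in[n]:(n+j,j)\in\cM\},
\end{equation}
except that two empty sets are replaced by a common singleton. The matrix $D'$ keeps every edge and weight of $D$, and adds an edge of weight $1$ between input $i$ and output $j$ for all $i\ne j$. This change repairs the algorithm. It also restores the further claim, made in the proof in~\cite{rap}, that each of the two sets is as small as possible on its own.

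\begin{theorem}\label{th:repair}
If $\mathcal G(\bar A)$ is strongly connected, then the algorithm of~\cite{rap}, run with $D'$ in place of $D$, solves $\mathcal P_1$. Both returned sets have size $\max\{1,\,n-\nu(\bar A)\}$, the least possible for structural controllability and for structural observability, respectively.\hfill$\circ$
\end{theorem}

\begin{proof}
The two off-diagonal blocks of $D'$ form a perfect matching, so every MWMM is perfect. A perfect matching is built as follows. Choose any matching $\cN$ of $\bar A$. The sets $\cI$ and $\cJ$ in~\eqref{eq:read} must be the rows and the columns of $\bar A$ that $\cN$ misses. The remaining $|\cN|$ rows and $|\cN|$ columns are paired freely in the lower right block, and the best pairing uses $n-|\cI\cup\cJ|$ diagonal entries. The resulting weight is
\[
3|\cN|+2(n-|\cN|)+|\cN|+(n-|\cI\cup\cJ|)=3n+2|\cN|-|\cI\cup\cJ|.
\]
Let $\cS$ be a smallest admissible set. We always have $|\cN|\le\nu(\bar A)$ and, since $\cI\cup\cJ$ is admissible, $|\cI\cup\cJ|\ge|\cS|$.

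The exchange argument of Mendelsohn and Dulmage~\cite{md} shows that one $\cN$ attains both bounds. Augmenting a matching along a path never uncovers a row or column. So $\bar A$ has a maximum matching $\cN_1$ that covers the rows outside $\cS$, and a maximum matching $\cN_2$ that covers the columns outside $\cS$. As both are maximum, their symmetric difference consists of alternating cycles and alternating paths of even length. Each such path joins two rows or two columns. Use $\cN_2$ on the paths that join two columns, and $\cN_1$ everywhere else. The result is a maximum matching that covers the same rows as $\cN_1$ and the same columns as $\cN_2$, so it has $\cI\cup\cJ\subseteq\cS$.

Consequently, every MWMM has $|\cI|=|\cJ|=n-\nu(\bar A)$ and $|\cI\cup\cJ|=|\cS|$. After empty sets are replaced by a singleton, the pair is feasible by Lemma~\ref{lem} and has the optimal cost $\max\{1,|\cS|\}$. Lemma~\ref{lem} also shows that neither property can be achieved with fewer than $\max\{1,n-\nu(\bar A)\}$ state variables.
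\end{proof}

\section{Illustrative examples}\label{sec:examples}

The first example traces Algorithm~\ref{alg}. The second shows that the printed form of Theorem~3 of~\cite{rap} fails.

\subsection{Example 1}

For the bidirectional path $x_1\leftrightarrow x_2\leftrightarrow x_3$, which is also the first example in~\cite{rap}, we have
\[
\bar H=\left[\begin{array}{ccc|ccc}
0&\star&0&\boxed{\star}&0&0\\
\star&0&\boxed{\star}&0&\star&0\\
0&\boxed{\star}&0&0&0&\star\\ \hline
0&0&0&0&\star&0\\
0&0&0&\star&0&\boxed{\star}\\
0&0&0&0&\boxed{\star}&0
\end{array}\right].
\]
The five boxed entries form a maximum matching, since rows $4$ and $6$ cannot both be covered. Hooks $2$ and $3$ contain two of them each, and hook $1$ contains one. The algorithm returns $\cI^\ast=\cJ^\ast=\{1\}$.

\subsection{Example 2}\label{sec:counter}

Let $k\ge3$ and $n=2k+1$. Take the path $x_1\to x_2\to\cdots\to x_n$ and add the edges $(x_{k+1},x_1)$ and $(x_n,x_{k+1})$, as in Figure~\ref{fig}. This digraph is strongly connected. It has exactly two cycles, each with $k+1$ nodes, and they share $x_{k+1}$.

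\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick]
\foreach \i in {1,...,7}
  \node[circle,draw,inner sep=2pt] (x\i) at (1.25*\i,0) {$x_{\i}$};
\node[draw] (u) at (0,0) {$u$};
\node[draw] (y) at (10,0) {$y$};
\foreach \i/\j in {1/2,2/3,3/4,4/5,5/6,6/7}
  \draw[->,red] (x\i) -- (x\j);
\draw[->] (x4) to[bend right=35] (x1);
\draw[->] (x7) to[bend right=35] (x4);
\draw[->] (u) -- (x1);
\draw[->] (x7) -- (y);
\end{tikzpicture}
\caption{The case $k=3$. The red matching gives a placement of cost $2$, whereas the algorithm of~\cite{rap} returns one of cost $3$.}
\label{fig}
\end{figure}

\emph{The optimal cost is $2$.} The edges of the path form a matching that misses only row $1$ and column $n$, so $(\{1\},\{n\})$ is feasible by Lemma~\ref{lem}. Rows $1$ and $k+2$ have their only free entry in column $k+1$, so in any feasible pair $\cI$ meets $\{1,k+2\}$. Likewise, columns $k$ and $n$ have their only free entry in row $k+1$, so $\cJ$ meets $\{k,n\}$. These two sets are disjoint.

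\emph{The algorithm of~\cite{rap} has cost $k$, however ties are broken.} The off-diagonal blocks of $D$ form a perfect matching, so every MWMM of $D$ is perfect. In a perfect matching, row $n+i$ and column $n+i$ are covered either by the single entry $(n+i,n+i)$ or by the two entries $(n+i,i)$ and $(i,n+i)$. Hence $\cI=\cJ$ in~\eqref{eq:read}, and the entries chosen in the block $3\bar A$ form node-disjoint cycles that cover exactly the nodes outside $\cI$. Every family of node-disjoint cycles arises in this way, with weight
\[
(3+2)(n-|\cI|)+2|\cI|=5n-3|\cI|.
\]
Thus the algorithm covers as many nodes as possible by disjoint cycles and equips all the others. Here only one of the two cycles can be used, which leaves $k$ nodes.

The proof in~\cite{rap} relies on the MWMM restricting to a maximum matching of $\bar A$. In this example the restriction has $k+1$ entries, while $\nu(\bar A)=2k$.

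\section{Conclusions}\label{sec:conclusions}

For strongly connected networks, minimum joint input and output selection reduces to one unweighted matching on two linked copies of the network. The reduction is justified by counting matched entries hook by hook, and it gives an $\mathcal O(n^{2.5})$ algorithm. The weighted algorithm printed in~\cite{rap} can exceed the optimum by a factor proportional to $n$, but it becomes exact once every unused input may be paired with every unused output.

Strong connectivity entered only through the last step of Lemma~\ref{lem}. Networks without this property, and placements that tolerate actuator or sensor failures, are not treated here.

\begin{thebibliography}{99}

\bibitem{lin}
C.-T. Lin, ``Structural controllability,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, no.~3, pp.~201--208, 1974.

\bibitem{pequito}
S.~Pequito, S.~Kar, and A.~P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~2, pp.~303--318, 2016.

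\bibitem{olshevsky}
A.~Olshevsky, ``Minimum input selection for structural controllability,'' arXiv:1407.2884, 2014.

\bibitem{rap}
G.~Ramos, A.~P. Aguiar, and S.~Pequito, ``Minimum jointly structural input and output selection for strongly connected networks,'' arXiv:2111.13449, 2021.

\bibitem{menichetti}
G.~Menichetti, L.~Dall'Asta, and G.~Bianconi, ``Control of multilayer networks,'' \emph{Scientific Reports}, vol.~6, 20706, 2016.

\bibitem{duplex}
``Optimized control of duplex networks,'' arXiv:2509.21767, 2025.

\bibitem{ff}
L.~R. Ford and D.~R. Fulkerson, ``Network flow and systems of representatives,'' \emph{Canadian Journal of Mathematics}, vol.~10, pp.~78--84, 1958.

\bibitem{murota}
K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\bibitem{harvey}
N.~J.~A. Harvey, ``Algebraic algorithms for matching and matroid problems,'' \emph{SIAM Journal on Computing}, vol.~39, no.~2, pp.~679--702, 2009.

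\bibitem{mayeda}
H.~Mayeda, ``On structural controllability theorem,'' \emph{IEEE Transactions on Automatic Control}, vol.~26, pp.~795--798, 1981.

\bibitem{linnemann}
A.~Linnemann, ``A further simplification in the proof of the structural controllability theorem,'' \emph{IEEE Transactions on Automatic Control}, vol.~31, no.~7, 1986.

\bibitem{hautus}
M.~L.~J. Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indagationes Mathematicae}, vol.~31, pp.~443--448, 1969.

\bibitem{hk}
J.~E. Hopcroft and R.~M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM Journal on Computing}, vol.~2, no.~4, pp.~225--231, 1973.

\bibitem{md}
N.~S. Mendelsohn and A.~L. Dulmage, ``Some generalizations of the problem of distinct representatives,'' \emph{Canadian Journal of Mathematics}, vol.~10, pp.~230--241, 1958.

\end{thebibliography}

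\end{document}
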